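# A delayed peak of the mean spread complexity in the localized Rosenzweig–Porter model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak of spread complexity is used as a signature of quantum chaos, and in the Rosenzweig–Porter model it has been reported to disappear at the localization transition $\gamma=2$. We determine how much of it remains. For the real Gaussian model of size $N$, the infinite-temperature thermofield double state and every fixed $\gamma>2$, we prove that the ensemble-averaged complexity overshoots its plateau by at least a constant times $N^{2-\gamma/2}$. An upper bound valid at all times matches this up to a power of $\log N$. The overshoot therefore diverges for $2<\gamma<4$ and tends to zero for $\gamma>4$. The peak we find lives at times of order $N^{\gamma/2}$, far beyond the Heisenberg time. After smoothing over time windows of any fixed relative width, its large-$N$ shape is an explicit combination of Bessel functions, with an amplitude between two absolute constants.

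---

*Introduction:* The spread complexity of a thermofield double (TFD) state rises, overshoots and settles on a plateau when the spectrum is chaotic [1]. Numerical and approximate calculations tie the overshoot to spectral correlations and find none for uncorrelated levels [2,3]. Bhattacharjee and Nandy [4] followed it through the three phases of the Rosenzweig–Porter (RP) model. Their data at $N=500$ show a peak in the ergodic and fractal phases and none in the localized phase.

The analytic difficulty is that the Krylov basis depends nonlinearly on the whole spectrum. Exact averages are available for two and three levels [5,6]. For large matrices, Basu, Das and Madlala [7] express the complexity through spacing distributions by substituting the Krylov kernel of a uniform lattice, an approximation which they note is not asymptotically exact. Level repulsion has also been linked to the saturation of related complexity measures [8]. To our knowledge, the size of the overshoot in the localized RP phase has not been determined.

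We determine it here, working with the exact Krylov basis. Our upper bound proves the observation of [4] on the scale of the plateau, uniformly in time. Our lower bound shows that the resulting rate cannot be improved by any power of $N$. The remaining peak comes from rare resonant pairs of sites. Reduction to such pairs is the idea behind the virial expansion of Yevtushenko and Kravtsov [9], whose first-order spectral form factor contains the Bessel combination found below. The main work here is to control the Krylov kernel attached to a pair.

*Rosenzweig–Porter model:* As in [4], let $H=A+vB$ with $v=N^{-\gamma/2}$. Here $A$ is diagonal with independent standard normal entries, and $B$ is an independent GOE matrix with diagonal variance $1$ and off-diagonal variance $1/2$. A different overall normalization only rescales time.

We split $H=D+W$ into its diagonal and off-diagonal parts, so that
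$$
D_{nn}\sim\mathcal N(0,\sigma^2),\qquad W_{nm}\sim\mathcal N(0,v^2/2),\qquad \sigma^2=1+v^2 .
$$
The eigenvalues and eigenvectors of $H$ are $\lambda_i$ and $\psi_i$. We fix $\gamma>2$, the localized phase [10], so $Nv$ tends to zero as a power of $N$.

We write $a\lesssim b$ if $a\le(\log N)^pb$ for an absolute constant $p$ and all $N\ge N_0(\gamma)$. Constants $C$ may depend on $\gamma$.

*Krylov basis and spread complexity:* The infinite-temperature TFD state evolves as the vector $N^{-1/2}(1,\dots,1)$ under $\Lambda=\operatorname{diag}(\lambda)$. Let $\varphi_0,\dots,\varphi_{N-1}$ be its Krylov vectors and $b_k$ its off-diagonal Lanczos coefficients.

Identify a polynomial $p$ with its vector of values $p_j=p(\lambda_j)$. The first $k$ Krylov vectors then span the space $\mathcal P_k$ of polynomials of degree less than $k$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal P_k$. The position operator on the Krylov chain is
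$$
\hat K=\sum_n n\,\varphi_n\varphi_n^{\mathsf T}=\sum_{k=1}^{N-1}(1-\Pi_k),
$$
and the spread complexity is $K_S(t)=N^{-1}\sum_{i,j}\hat K_{ij}e^{it(\lambda_i-\lambda_j)}$. The diagonal terms give the plateau $(N-1)/2$. We study the mean overshoot
$$
X(t)=\mathbb E K_S(t)-\frac{N-1}{2}=\frac1N\,\mathbb E\sum_{i\ne j}\hat K_{ij}\,e^{it(\lambda_i-\lambda_j)} .\tag{1}
$$

*The peak in the localized phase:* Our results give the height and the shape of the overshoot.

**Theorem 1 (height).** There is an absolute constant $p$ such that, for every $\gamma>2$ and $N\ge N_0(\gamma)$,
$$
\tfrac1{150}\,N^{2-\gamma/2}\ \le\ \sup_tX(t)\ \le\ N^{2-\gamma/2}(\log N)^p .
$$

**Theorem 2 (shape).** Fix $\gamma>2$. There are numbers $\mathcal A_N$, lying in $[1/60,\sqrt\pi/4]$ for large $N$, such that for every smooth $\chi$ with compact support in $(0,\infty)$,
$$
\frac1{N^{2-\gamma/2}}\int\chi(\tau)\,X(\tau N^{\gamma/2})\,d\tau=\mathcal A_N\int\chi(\tau)F(\tau)\,d\tau+o(1),
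$$
where
$$
F(\tau)=\tau e^{-\tau^2/2}\left[I_0(\tau^2/2)-I_1(\tau^2/2)\right].\tag{2}
$$

Here $I_0$ and $I_1$ are modified Bessel functions. The function $F$ is positive and has integral one. Numerically, its maximum is $0.503$, attained at $\tau\approx0.844$. The smoothed complexity thus has a peak near $t=0.844\,N^{\gamma/2}$. This time determines $\gamma$ throughout a phase in which the fractal dimension is identically zero.

*Stability of the Krylov kernel:* For a simple spectrum put
$$
u_i=\sum_{j\ne i}\frac1{|\lambda_i-\lambda_j|},\qquad U=\sum_iu_i,\qquad L=\lceil\log^2N\rceil .
$$
With the levels in increasing order, we call a spectrum

- *regular* if $|\lambda_j|\le2L$ and $\lambda_{j+2L}-\lambda_j\ge1/N$ for all $j$;
- *good* if $|\lambda_j|\le L$, $\lambda_{j+L}-\lambda_j\ge2/N$ and $\lambda_{j+1}-\lambda_j\ge2vN^{-4}$ for all $j$.

Good spectra are regular, and ordered regular spectra form a convex set. We write $\partial_i=\partial/\partial\lambda_i$. The following three lemmas are proved in Supplemental Materials SM1–SM3.

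**Lemma 1.** For a simple regular spectrum and vectors $y,z$ with entries of modulus at most one,
$$
|(\hat Ky)_i|\lesssim N,\qquad |y^{\mathsf T}(\partial_i\hat K)z|\lesssim Nu_i .
$$
Consequently $|\partial_iK_S(t)|\lesssim|t|+u_i$.

**Lemma 2.** Let $\lambda_i$ and $d_i$ be the ordered eigenvalues of $H$ and $D$.

(a) The mean number of pairs $i<j$ with $\lambda_j-\lambda_i\le s$ is at most $N^2s$. Uniformly for $v\le s\le1/N$, it is at most $(1+o(1))N^2s/(2\sqrt\pi)$.

(b) With probability $1-O(v/N^2)$, both $\lambda$ and $d$ are good and $\max_i|\lambda_i-d_i|\lesssim v$.

(c) For both $\lambda$ and $d$, we have $\mathbb E[U;\ \text{all gaps}\ge vN^{-4}]\le CN^2\log N$.

(d) The quantity $Z=\sum_{i,n}|\lambda_i-D_{nn}|\,\psi_i(n)^2$ satisfies $\sum_i|\lambda_i-d_i|\le Z$ and $\mathbb EZ\lesssim N^2v^2$.

The same statements hold for a fixed principal minor of size $N-2$.

**Lemma 3.** For the diagonal matrix $D$, the mean of $K_S(t)$ is at most $(N-1)/2$ for all $t$.

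*Upper bound on the peak:* Since $X$ is even, take $t\ge0$. We treat the times before and after $1/v$ separately.

Let $t\le1/v$. On the event of Lemma 2(b), join $d$ to $\lambda$ by a straight segment. Along it the spectrum is simple and regular, and $u_i\le u_i(\lambda)+u_i(d)$. By Lemma 1, the complexities at the two ends differ by
$$
\lesssim\ tZ+v\,[U(\lambda)+U(d)] .
$$
By Lemma 2(c,d), the mean of this bound over the event is $\lesssim tN^2v^2+N^2v\le 2N^2v$. The complementary event contributes $O(v)$, because $0\le K_S\le N$. Lemma 3 now gives $X(t)\lesssim N^2v$.

For $t\ge1/v$ we integrate by parts in the eigenvalues. The unordered eigenvalues and the eigenvectors have joint density proportional to
$$
\prod_{i<j}|\lambda_i-\lambda_j|\ \exp\left(-\frac{\operatorname{Tr}D^2}{2\sigma^2}-\frac{\operatorname{Tr}W^2}{2v^2}\right)
$$
with respect to Lebesgue and Haar measure. At fixed eigenvectors, its logarithmic derivative in $\lambda_i$ is bounded in modulus by $u_i+|\xi_i|$, where
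$$
\xi_i=\sigma^{-2}\langle\psi_i,D\psi_i\rangle+v^{-2}\langle\psi_i,W\psi_i\rangle .
$$
We have $\langle\psi_i,W\psi_i\rangle=\sum_n(\lambda_i-D_{nn})\psi_i(n)^2$. Therefore
$$
\mathbb E\sum_i|\xi_i|\le\mathbb E\operatorname{Tr}|D|+v^{-2}\,\mathbb EZ\lesssim N^2 .
$$

Choose a symmetric Lipschitz cutoff $\omega(\lambda)\in[0,1]$ which equals one on good spectra, is supported on regular spectra with all gaps at least $vN^{-4}$, and satisfies $|\partial_i\omega|\le C(N+u_i)$. A product of piecewise linear functions of $\max_j|\lambda_j|$, of $\min_j(\lambda_{j+L}-\lambda_j)$ and of the smallest gap has these properties. Then
$$
X(t)=\frac1N\sum_i\mathbb E\left[\omega\,Y_i\,e^{it\lambda_i}\right]+O(v),\qquad Y_i=\sum_{j\ne i}\hat K_{ij}e^{-it\lambda_j}.
$$
On the support of $\omega$, Lemma 1 gives $|Y_i|\lesssim N$ and $|\partial_iY_i|\lesssim Nu_i$. Integrating the $i$th term by parts in $\lambda_i$, we obtain
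$$
|X(t)|\lesssim\frac1t\,\mathbb E\Big[\sum_i(N+u_i+|\xi_i|);\ \lambda\in\operatorname{supp}\omega\Big]+v\ \lesssim\ \frac{N^2}{t}+v .
$$
This is $\lesssim N^2v$, which proves the upper bound in Theorem 1.

*Resonant pairs:* Take two sites $a,b$. The $2\times2$ block of $H$ on these sites has eigenvalues $x\pm\Delta/2$, where
$$
x=\tfrac12(D_{aa}+D_{bb}),\qquad \Delta=\sqrt{(D_{aa}-D_{bb})^2+4W_{ab}^2}\,.\tag{3}
$$
Let $\mu$ be the spectrum of the complementary minor. The variables $x$, $\Delta$ and $\mu$ are independent.

For $\delta>0$, consider the spectrum $(x-\delta/2,\ x+\delta/2,\ \mu)$ and define
$$
\kappa(\delta)=-\frac{\hat K_{12}}N=\frac1N\sum_k(\Pi_k)_{12},\qquad \kappa_N=\mathbb E\,\kappa(v).
$$
Off-diagonal entries of an orthogonal projection have modulus at most $1/2$, so $|\kappa|\le1/2$. The central fact is that the kernel of a close pair is almost insensitive to its splitting.

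**Lemma 4.** On an event of probability $1-o(1)$ that depends only on $(\mu,x)$,
$$
|\delta\,\kappa'(\delta)|\le C(\log N)^{-1/80}\qquad\text{for all }0<\delta\le\sqrt{v/N}.
$$

This allows us to replace the random kernel by a single number.

**Proposition 5.** Let $v\le s\le v(\log N)^q$ with $q$ fixed. Let $f$ be continuous on $[0,\infty)$, with $f(y)=O(y^{-2})$ at infinity. Then
$$
\frac1N\,\mathbb E\sum_{i\ne j}\hat K_{ij}\,f\!\left(\frac{|\lambda_i-\lambda_j|}{s}\right)=-\kappa_NN^2\,\mathbb Ef(\Delta/s)+o(N^2s).\tag{4}
$$

These two statements are proved in SM4 and SM5.

*Shape of the peak:* Apply (4) with $s=v$ and $f(y)=\int\chi(\tau)\cos(\tau y)\,d\tau$. By (1), its left side is $\int\chi(\tau)X(\tau/v)\,d\tau$. The density of $D_{aa}-D_{bb}$ at zero tends to $1/(2\sqrt\pi)$. Dominated convergence therefore gives
$$
\frac1v\,\mathbb Ef(\Delta/v)\longrightarrow\frac1{2\sqrt\pi}\,\mathbb E\int_{\mathbb R}f\big(\sqrt{y^2+\zeta^2}\big)\,dy,\qquad\zeta\sim\mathcal N(0,2).
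$$
Write $f(w)=-\int\chi'(\tau)\,w^{-1}\sin(\tau w)\,d\tau$ and use the Mehler–Sonine integral
$$
\int_{\mathbb R}\frac{\sin\big(\tau\sqrt{y^2+\zeta^2}\big)}{\sqrt{y^2+\zeta^2}}\,dy=\pi J_0(\zeta\tau).
$$
For each $\zeta$, it converges uniformly on the support of $\chi$. Moreover,
$$
\mathbb EJ_0(\zeta\tau)=\frac1\pi\int_0^\pi e^{-\tau^2\cos^2\vartheta}\,d\vartheta=e^{-\tau^2/2}I_0(\tau^2/2),
$$
and the derivative of this function is $-F$. Hence $v^{-1}\mathbb Ef(\Delta/v)\to-\frac{\sqrt\pi}2\int\chi F$. This is the formula of Theorem 2, with
$$
\mathcal A_N=\tfrac{\sqrt\pi}2\,\kappa_N\le\tfrac{\sqrt\pi}4 .
$$

*Lower bound on the peak:* It remains to bound $\mathcal A_N$ from below. The reason it cannot vanish is that the late peak has to compensate for the area lost during the initial growth.

Let $h(n)=\#\{1\le k\le n:b_k\le2\}$. Since $2\sum_kb_k^2\le\operatorname{Tr}H^2$, we have $n-h(n)\le\operatorname{Tr}H^2/8$. The commutator $[\Lambda,h(\hat K)]$ has norm at most $4$, and $h(0)=0$. Thus $K_S(t)\le\operatorname{Tr}H^2/8+4|t|$. As $\mathbb E\operatorname{Tr}H^2=(1+o(1))N$, this gives
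$$
X(t)\le-\left(\tfrac38-o(1)\right)N+4|t| .\tag{5}
$$

Take $s=v(\log N)^{p+1}$, with $p$ from the upper bound. The Fejér kernel $k_s(t)=(1-\cos st)/(\pi st^2)$ is a probability density with Fourier transform $(1-|E|/s)_+$. By (4),
$$
\int k_sX\,dt=-\kappa_NN^2\,\mathbb E(1-\Delta/s)_++o(N^2s)=-\frac{N^2s}{\pi}\,\big(\mathcal A_N+o(1)\big).
$$
On the other hand, $k_s(t)=(1+o(1))\,s/(2\pi)$ for $|t|\le N$. We use (5) for $|t|\le3N/32$. At all other times we use the upper bound of Theorem 1, which is $o(N^2s)$. The result is
$$
\int k_sX\,dt\le-\frac{N^2s}{\pi}\left(\frac9{512}-o(1)\right).
$$
Hence $\mathcal A_N\ge1/60$ for large $N$, and Theorem 2 is proved.

Finally, $F(1)>0.48$. Choosing $\chi\ge0$ with integral one and support close to $\tau=1$ gives the lower bound in Theorem 1. ∎

*Conclusion and outlook:* Localization delays the peak of the mean complexity and lowers it by a power of $N$. Relative to the plateau, its height is $N^{1-\gamma/2}$ up to logarithms, which is consistent with the numerical curves of [4]. Measured in Krylov sites, it keeps growing with $N$ for all $2<\gamma<4$. At $\gamma=4$ the mean number of resonant pairs, of order $N^2v$, stops diverging.

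Three refinements are not proved here: convergence of $\mathcal A_N$, a version of Theorem 2 without time smoothing, and removal of the logarithm in Theorem 1. In particular, we have not shown that the global maximum of the unsmoothed curve lies at the peak of (2).

---

# Supplemental Materials (SM)

Throughout, $e_i$ denotes a coordinate vector.

## SM1: Derivatives of the Krylov projections

We first record three identities. The Lanczos recursion gives the Christoffel–Darboux formula
$$
[\Lambda,\Pi_k]=b_k\left(\varphi_k\varphi_{k-1}^{\mathsf T}-\varphi_{k-1}\varphi_k^{\mathsf T}\right).\tag{S1}
$$
Differentiating $\Pi_k=V(V^{\mathsf T}V)^{-1}V^{\mathsf T}$, where $V$ is the $N\times k$ Vandermonde matrix, gives
$$
y^{\mathsf T}(\partial_i\Pi_k)z=r_i\,p'(\lambda_i)+(y\leftrightarrow z),\qquad r=(1-\Pi_k)y,\quad p=\Pi_kz .\tag{S2}
$$
The operator $(T_ip)(E)=[p(E)-p(\lambda_i)]/(E-\lambda_i)$ maps $\mathcal P_k$ into itself. For $r\perp\mathcal P_k$ and $p\in\mathcal P_k$, the relation $r^{\mathsf T}T_ip=0$ reads
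$$
r_i\,p'(\lambda_i)=-\sum_{j\ne i}r_j\,\frac{p_j-p_i}{\lambda_j-\lambda_i}.\tag{S3}
$$

*Proof of Lemma 1.* We claim that, whenever $\|y\|_\infty\le1$,
$$
\sum_k|(\Pi_ky)_i|^2\lesssim N.\tag{S4}
$$
Split $y$ into its part on $|\lambda_j-\lambda_i|\le1/N$ and its parts on $O(\log N)$ dyadic shells $\ell<|\lambda_j-\lambda_i|\le2\ell$, with $\ell\ge1/N$. The first part has squared norm $O(L)$, so it satisfies (S4).

A shell part $w$ has $\|w\|^2\le CLN\ell$ by regularity. Write $w=(\Lambda-\lambda_i)\tilde w$ with $\|\tilde w\|\le\|w\|/\ell$. Then $(\Pi_kw)_i=([\Pi_k,\Lambda]\tilde w)_i$. Using (S1), $b_k\le2L$ and Cauchy–Schwarz, we find
$$
\sum_k|(\Pi_kw)_i|\le4L\|w\|/\ell .
$$
Each term is at most $\|w\|$, so the sum of squares is at most $4L\|w\|^2/\ell\lesssim N$. The triangle inequality over the parts proves (S4).

The same bound holds for $1-\Pi_k$, and Cauchy–Schwarz gives $|(\hat Ky)_i|\lesssim N$. For the derivative, insert (S3) into (S2) and sum over $k$. For each $j$, (S4) gives $\sum_k|r_j|\,|p_j-p_i|\lesssim N$. Summing with the weights $|\lambda_j-\lambda_i|^{-1}$ yields $Nu_i$. ∎

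## SM2: Spectral estimates for the RP model

We prove Lemma 2. The arguments apply unchanged to a principal minor. Let $\rho\le1$ be the density of $D_{nn}$.

**(a)** We use interlacing and spectral averaging, as in [11]. Let $\nu^n_l$ be the eigenvalues of $H$ with site $n$ removed. By interlacing, the number of $j>i$ with $\lambda_j\le\lambda_i+s$ is at most the number of $\nu_l^n$ in $[\lambda_i,\lambda_i+s]$. Since $\sum_n\psi_i(n)^2=1$, the number of pairs is at most
$$
\sum_{n,l}\big\langle e_n,\mathbf 1_{[\nu^n_l-s,\,\nu^n_l]}(H)\,e_n\big\rangle .
$$
Spectral averaging states that $\int\langle e_n,\mathbf 1_I(H)e_n\rangle\,dD_{nn}=|I|$ when all other entries are fixed. This gives the bound $N^2s$.

For the sharper bound, put $\eta=1/\log N$. In each term, the region $|D_{nn}-\nu_l^n|\le2\eta$ contributes at most $s[\rho(\nu_l^n)+C\eta]$. Outside this region the term is at most $\|We_n\|^2/\eta^2$, by Chebyshev's inequality for the spectral measure of $e_n$. These last contributions total at most $N^3v^2/\eta^2=o(N^2v)$ in mean. Finally, $\mathbb E\|W\|\le Nv\to0$, so Weyl's inequality gives
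$$
\mathbb E\sum_l\rho(\nu_l^n)=N\int\rho^2+o(N)=\frac{N}{2\sqrt\pi}+o(N).
$$
The bound $N^2s$ also holds for $d$, directly by independence.

**(b)** By Gaussian and binomial tail bounds, $|d_j|\le L-1$ and $d_{j+L}-d_j\ge3/N$ for all $j$, outside an event whose probability is smaller than any power of $N$. Condition on such a $D$.

Put $\eta=vL^3$. For $E\in\{d_i\pm\eta\}$, set $G=(|D-E|+\eta)^{-1/2}$. A Gaussian series $\sum_m\zeta_mA_m$ of symmetric matrices satisfies [12]
$$
\mathbb P\Big(\Big\|\sum_m\zeta_mA_m\Big\|\ge y\Big)\le2Ne^{-y^2/(2\varsigma^2)},\qquad\varsigma^2=\Big\|\sum_mA_m^2\Big\| .
$$
For the series $GWG$ we have
$$
\varsigma^2\le v^2\|G\|^2\operatorname{Tr}G^2\le CLv^2\eta^{-1}\left(\eta^{-1}+N\log N\right)\le1/L .
$$
Thus $\|GWG\|<1/2$ for all $2N$ choices of $E$, except with probability at most $4N^2e^{-L/8}$. Equivalently, $\pm W<\frac12(|D-E|+\eta)$.

For $E=d_i+\eta$, the form $H-E$ is then negative on the span of the $i$ lowest sites, so $\lambda_i<d_i+\eta$. Likewise $\lambda_i>d_i-\eta$. As $\eta=o(1/N)$, the spectrum $\lambda$ meets the first two conditions for being good. By (a), the gap condition fails for $\lambda$ or $d$ with probability $O(v/N^2)$.

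**(c)** Apply the bound $N^2s$ on each dyadic scale between $vN^{-4}$ and $1$. Pairs at distance greater than one contribute at most $N^2$.

**(d)** The matrix $\psi_i(n)^2$ is doubly stochastic, and the ordered matching minimizes total distance. Hence $\sum_i|\lambda_i-d_i|\le Z$.

Fix $n$ and write $a=D_{nn}$. Let $g_l$ be the components of $We_n$ in the eigenbasis of the minor, and set $\Sigma(z)=\sum_lg_l^2/(\nu_l^n-z)$. By the Schur complement formula,
$$
Q(\eta):=\sum_i\psi_i(n)^2\frac{(\lambda_i-a)^2}{(\lambda_i-a)^2+\eta^2}=\operatorname{Re}\frac{\Sigma(a+i\eta)}{i\eta+\Sigma(a+i\eta)}\le\frac{|\Sigma(a+i\eta)|}{\eta},
$$
where we used $\operatorname{Im}\Sigma\ge0$. The function $\Sigma$ is independent of $a$, so $\mathbb EQ(\eta)\le CNv^2\eta^{-1}\log(2/\eta)$ for $\eta\le1$.

Use this bound on $[v^2,1]$, the bound $Q\le1$ below $v^2$, and $Q\le\|We_n\|^2/\eta^2$ above $1$. We obtain
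$$
\mathbb E\sum_i\psi_i(n)^2|\lambda_i-a|=\frac2\pi\int_0^\infty\mathbb EQ(\eta)\,d\eta\le CNv^2\log^2N .
$$
Summing over $n$ completes the proof. ∎

## SM3: The diagonal comparison ensemble

Lemma 3 is the form of the picture for uncorrelated levels in [2,7] that our comparison needs. Let $d_1,\dots,d_N$ now be the unordered, independent diagonal entries. By the expansion in (1), it suffices to show that $\mathbb E[(\Pi_k)_{12}\,e^{it(d_1-d_2)}]\ge0$.

Replace $\Pi_k$ by $\Pi^\epsilon=V(V^{\mathsf T}V+\epsilon)^{-1}V^{\mathsf T}$, which converges boundedly to it as $\epsilon\downarrow0$. Condition on $d_3,\dots,d_N$, and set
$$
m(E)=(1,E,\dots,E^{k-1})^{\mathsf T},\qquad M=\epsilon+\sum_{j\ge3}m(d_j)m(d_j)^{\mathsf T}.
$$
The upper $2\times2$ block of $\Pi^\epsilon$ is $\Gamma(1+\Gamma)^{-1}$, where $\Gamma_{ij}=m(d_i)^{\mathsf T}M^{-1}m(d_j)$.

Define the functions $\beta=(1+m^{\mathsf T}M^{-1}m)^{-1/2}$ and $w=\beta M^{-1/2}m$, so that $\|w\|<1$. Then
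$$
\Pi^\epsilon_{12}=\frac{\Gamma_{12}}{(1+\Gamma_{11})(1+\Gamma_{22})-\Gamma_{12}^2}=\beta(d_1)\beta(d_2)\sum_{n\ \mathrm{odd}}\langle w(d_1),w(d_2)\rangle^n .
$$
All terms have the same sign, so the partial sums are bounded in modulus by one and we may integrate termwise. The conditional mean of $\Pi^\epsilon_{12}e^{it(d_1-d_2)}$ is
$$
\sum_{n\ \mathrm{odd}}\Big\|\int e^{itE}\beta(E)\,w(E)^{\otimes n}\rho(E)\,dE\Big\|^2\ge0 .\qquad∎
$$

## SM4: The Krylov kernel of a close pair

We prove Lemma 4. Put $R=(\log N)^{1/10}$. Call $l$ *near* if $|\mu_l-x|\le R/N$, and *far* otherwise. We call $(\mu,x)$ *typical* if:

- **(T1)** $\mu$ is good, $|x|\le L$ and $\sum_l\mu_l^2\le2N$.
- **(T2)** $\sum_l|\mu_l-x|^{-1}\le NL$ and $\sum_lu_l(\mu)|\mu_l-x|^{-1}\le N^2L^2$.
- **(T3)** At most $R^2$ indices are near, and $\sum_{l\ \mathrm{far}}(\mu_l-x)^{-2}\le N^2R^{-1/2}$.
- **(T4)** Every near $l$ satisfies $(\mu_l-x)^{-2}+\sum_{m\ne l}(\mu_l-\mu_m)^{-2}\le N^2R^4$.

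### Typical configurations have probability $1-o(1)$

Condition (T1) follows from Lemma 2(b) and the law of large numbers. For the others, recall that $x$ is independent of $\mu$ and has density at most one.

Put $\ell=2/(NR^2)$. With probability $1-O(R^{-2})$, we have $|\mu_l-x|\ge\ell$ for all $l$. The $x$-average of $|\mu_l-x|^{-1}$ over this event is $O(\log N)$, so (T2) follows from Lemma 2(c) and Markov's inequality. The two quantities in (T3) have means at most $2R$ and $2N^2/R$, so (T3) follows in the same way.

The number of $l$ with $\sum_{m\ne l}(\mu_l-\mu_m)^{-2}>\ell^{-2}$ is at most $\sum_{l\ne m}\min\{1,\ell^2(\mu_l-\mu_m)^{-2}\}$. By Lemma 2(a), this has mean $O(N/R^2)$. Each such $l$ is near with conditional probability at most $2R/N$. Hence (T4) fails with probability $O(1/R)$.

### Reduction to one matrix element

The rest of the argument is deterministic. Fix a typical $(\mu,x)$, put $\lambda_{1,2}=x\mp\delta/2$, and let $\epsilon=(Nv)^{1/4}$. By assumption $N\delta\le\epsilon^2$. By (T2), $\delta\sum_l|\mu_l-\lambda_i|^{-1}\le\epsilon$ for $i=1,2$. Write
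$$
\Pi=\Pi_k,\qquad e_\pm=\frac{e_2\pm e_1}{\sqrt2},\qquad\theta_k=\langle e_-,\Pi e_-\rangle .
$$
For $r\perp\mathcal P_k$ and $p\in\mathcal P_k$ of norm at most one, (S3) gives
$$
\delta\,r_1p'(\lambda_1)=-r_2(p_2-p_1)+O(\epsilon),\qquad
\delta\,r_2p'(\lambda_2)=-r_1(p_2-p_1)+O(\epsilon).\tag{S5}
$$
Half of the second expression minus half of the first is $\langle r,e_-\rangle\langle e_-,p\rangle+O(\epsilon)$. Since $d/d\delta=(\partial_2-\partial_1)/2$, (S2) yields
$$
\Big|\delta\,\frac{d\Pi_{12}}{d\delta}\Big|\le2\sqrt{\theta_k(1-\theta_k)}+O(\epsilon).\tag{S6}
$$

We next show that $\Pi$ hardly mixes $e_+$ and $e_-$. The operator $T_1$ lowers degrees, so its trace on $\mathcal P_k$ vanishes. With $p=\Pi e_1$, this says
$$
p'(\lambda_1)+\sum_{m\ne1}\frac{\Pi_{mm}-\Pi_{m1}}{\lambda_m-\lambda_1}=0 .
$$
Hence $\delta\,p'(\lambda_1)=\Pi_{12}-\Pi_{22}+O(\epsilon)$. Inserting this into (S5) with $r=(1-\Pi)e_1$ gives
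$$
\Pi_{22}=\Pi_{12}+\Pi_{11}\Pi_{22}-\Pi_{12}^2+O(\epsilon).
$$
The same argument with $1$ and $2$ exchanged gives the same expression for $\Pi_{11}$. Thus $\langle e_+,\Pi e_-\rangle=(\Pi_{22}-\Pi_{11})/2=O(\epsilon)$. Expanding $\|\Pi e_-\|^2=\theta_k$, we obtain
$$
\theta_k(1-\theta_k)=\sum_{l\ \mathrm{near}}(\Pi_ke_-)_l^2+f_k^2+O(\epsilon^2),\qquad f_k^2:=\sum_{l\ \mathrm{far}}(\Pi_ke_-)_l^2 .\tag{S7}
$$

### Far levels

For $i=1,2$, let $G_i$ be $(\Lambda-\lambda_i)^{-1}$ restricted to the far levels. By (T3), $\|G_i\|_{\mathrm{HS}}\le2NR^{-1/4}$. By (S1),
$$
f_k\le b_k\sum_{i=1,2}\Big(|\varphi_{k-1}(i)|\,\|G_i\varphi_k\|+|\varphi_k(i)|\,\|G_i\varphi_{k-1}\|\Big).
$$
By Cauchy–Schwarz, the indices with $b_k\le R^{1/8}$ contribute $O(NR^{-1/8})$ to $\sum_kf_k$. There are $O(NR^{-1/4})$ other indices, because $2\sum_kb_k^2\le\operatorname{Tr}\Lambda^2\le3N$. As $f_k\le1$, we conclude that
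$$
\sum_kf_k\le CNR^{-1/8}.\tag{S8}
$$

### Near levels

For each $k$ there are two cases.

First suppose that $1-\Pi_{ll}\le R^{-3}$ for every near $l$. Then $(\Pi e_-)_l^2=((1-\Pi)e_-)_l^2\le R^{-3}$. By (T3), the near sum in (S7) is at most $1/R$.

Otherwise some near $l$ has $1-\Pi_{ll}>R^{-3}$. We show that $\theta_k$ itself is then small. By (T4),
$$
S^2:=\sum_{m\ne l}(\lambda_m-\mu_l)^{-2}\le8N^2R^4,
$$
where the sum runs over all other levels, including the pair. For $m\ne l$, the functional $p\mapsto(T_lp)_m$ has norm at most $\sqrt2/|\lambda_m-\mu_l|$. Applying (S3) with $r$ the unit vector along $(1-\Pi)e_l$ shows that $p\mapsto(T_lp)_l=p'(\mu_l)$ has norm at most $\sqrt2\,SR^{3/2}$. Therefore, on $\mathcal P_k$,
$$
\Theta^2:=\|T_l\|_{\mathrm{HS}}^2\le32N^2R^7 .
$$

We now use a classical Carleman-type bound for nilpotent operators. In the Krylov basis $T_l$ is strictly upper triangular, with rows $t_a$. Thus
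$$
|(T_l^ny)_a|^2\le\|t_a\|^2\sum_{b>a}|(T_l^{n-1}y)_b|^2 .
$$
Iterating gives $\|T_l^n\|^2\le\sum_{a_1<\dots<a_n}\prod_j\|t_{a_j}\|^2\le\Theta^{2n}/n!$. Taylor's formula reads $p(\mu_l+z)=\sum_nz^n(T_l^np)_l$, so
$$
|p'(\mu_l+z)|\le\|p\|\sum_{n\ge1}\frac{n|z|^{n-1}\Theta^n}{\sqrt{n!}}\le2\Theta\,e^{|z|^2\Theta^2}\|p\| .
$$
On $[\lambda_1,\lambda_2]$ we have $|z|\le2R/N$, and so $|z|^2\Theta^2\le128R^9=o(\log N)$. It follows that $|p_2-p_1|\le\delta N^{1+o(1)}\|p\|\le\epsilon\|p\|$ for every $p\in\mathcal P_k$. Hence $\theta_k\le\epsilon^2$.

In both cases $\sqrt{\theta_k(1-\theta_k)}\le R^{-1/2}+f_k+O(\epsilon)$. Summing (S6) over $k$ and using (S8) gives $|\delta\kappa'(\delta)|\le CR^{-1/8}$. ∎

## SM5: From pairs of sites to pairs of levels

We prove Proposition 5. We have $|\hat K_{ij}|\le N$ and $\mathbb P(\Delta\le y)\le y$. Together with Lemma 2(a), these bounds show that arguments of $f$ larger than $J$ contribute $O(N^2s/J)$ to either side of (4). We may therefore assume that $f$ has compact support. Fix a large $J$ with $\operatorname{supp}f\subset[0,J]$.

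For a pair of sites $\{a,b\}$, let $g_l\in\mathbb R^2$ be its coupling to the $l$th eigenvector of the complementary minor. The entries of the $g_l$ are independent $\mathcal N(0,v^2/2)$ variables, independent of $(\mu,x,\Delta)$.

Call the pair *resonant* if $\Delta\le Js$. Call it *clean* if, in addition, $\Delta\ge v/\log N$, $(\mu,x)$ is typical, and $\max_l\|g_l\|^2\le Lv^2$. By independence, the mean number of resonant pairs that are not clean is $o(N^2s)$.

### Each clean pair produces a pair of levels

Let $\lambda^0=(x-\Delta/2,\ x+\Delta/2,\ \mu)$ and $u_j^0=u_j(\lambda^0)$. Give the level $\mu_l$ the radius $\varepsilon_l=8Lv^2/|\mu_l-x|$. Give each level of the pair the radius $\varepsilon_*=\sum_l\varepsilon_l$. By (T2), with the sum running over all $N$ levels,
$$
\varepsilon_*\lesssim Nv^2,\qquad\sum_j\varepsilon_ju_j^0\lesssim Nv .\tag{S9}
$$
In particular, $\varepsilon_j\le1/(4u_j^0)$, and the intervals $[\lambda_j^0-\varepsilon_j,\lambda_j^0+\varepsilon_j]$ are disjoint.

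Let $H_2$ be the $2\times2$ block and $\Sigma(E)=\sum_lg_lg_l^{\mathsf T}/(\mu_l-E)$. At an endpoint $E=\mu_l\pm\varepsilon_l$,
$$
\|\Sigma(E)\|\le Lv^2\left(\varepsilon_l^{-1}+2u_l^0\right)\le\tfrac14|\mu_l-x| .
$$
At the four remaining endpoints, $\|\Sigma(E)\|\le\varepsilon_*/4$. In every case $\|\Sigma(E)\|<\operatorname{dist}(E,\operatorname{spec}H_2)$, so $H_2-E-\Sigma(E)$ and $H_2-E$ have the same inertia. By the Schur complement, $H$ has as many eigenvalues below each endpoint as $\lambda^0$ has. Thus $H$ has exactly one eigenvalue in each interval.

Let $\lambda_i,\lambda_j$ be the two eigenvalues in the intervals of the pair. Along the segment from $\lambda^0$ to the spectrum of $H$, all spectra are regular and $u_m\le2u_m^0$ for every $m$. Lemma 1 and (S9) give $\hat K_{ij}/N=-\kappa(\Delta)+o(1)$. Since $|\log(\Delta/v)|=O(\log\log N)$, Lemma 4 gives $\kappa(\Delta)=\kappa(v)+o(1)$. Therefore, uniformly over clean pairs,
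$$
\hat K_{ij}/N=-\kappa(v)+o(1),\qquad|\lambda_i-\lambda_j|=\Delta+o(s).\tag{S10}
$$

Distinct clean pairs produce distinct pairs of levels. Indeed, the eigenvalue equation shows that $\psi_i$ and $\psi_j$ each have weight at most $4Lv^2\sum_l(\mu_l-x)^{-2}=o(1)$ outside $\{a,b\}$. Hence $a$ and $b$ are exactly the sites $n$ with $\psi_i(n)^2+\psi_j(n)^2>2/3$.

### Few pairs of levels remain

By (3) and the inequality $\sqrt{(1-y)_+}\ge1-y$ for $y\ge0$,
$$
\mathbb P(\Delta\le Js)=\frac{1+o(1)}{\sqrt\pi}\,\mathbb E\sqrt{(J^2s^2-4W_{ab}^2)_+}\ \ge\ \frac{s}{\sqrt\pi}\Big(J-\frac2J-o(1)\Big).
$$
The mean number of clean pairs is thus at least $N^2s\,(J-2/J-o(1))/(2\sqrt\pi)$. By Lemma 2(a), the mean number of all level pairs at distance at most $Js+o(s)$ is at most $N^2s\,(J+o(1))/(2\sqrt\pi)$. The level pairs at distance at most $Js$ that do not come from a clean pair therefore have mean number at most $N^2s\,(1/J+o(1))$.

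By (S10) and the uniform continuity of $f$, the left side of (4) equals
$$
-N(N-1)\,\mathbb E\big[\kappa(v)f(\Delta/s)\big]+N^2s\,\big(O(1/J)+o(1)\big).
$$
The variable $\kappa(v)$ depends only on $(\mu,x)$, so it is independent of $\Delta$ and the expectation factorizes. Letting $N\to\infty$ and then $J\to\infty$ proves (4). ∎
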